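\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\oD}{\overline{D}}
\newcommand{\oG}{\overline{G}}
\newcommand{\ou}{\overline{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Convex Optimization Learning of Euclidean Distances\\ at the Minimax Rate for Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding and Qi studied how to learn an $n\times n$ Euclidean distance matrix, with embedding dimension $r$ and entries at most $b$, from $m$ uniformly sampled distances with noise level $\eta<\sqrt b$. Their bound on the mean squared error has order $b^2rn\log(n)/m$ however small the noise is. For general bounded low-rank matrices, an error of order $b^2n/m$ is unavoidable even with exact data. In this paper, we show that distance matrices are not subject to this barrier. We propose a convex model whose mean squared error is at most an absolute constant times
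\[
\min\{r\tau^2,\ b\tau,\ b^2\},\qquad \tau=\eta\sqrt{bn/m}+bn/m .
\]
The noise-free part of the error thus drops to $b^2rn^2/m^2$. The bound needs no incoherence, eigenvalue gap or general position, and the model uses neither $r$ nor $\eta$. A matching lower bound shows that this is the minimax rate for all $r$, $b$, $\eta$ and $m\le n(n-1)/2$. We also give a high-probability version, and we show that the faster noise-free rate holds, up to logarithms, for the model of Ding and Qi itself.
\end{abstract}

\section{Introduction}

The purpose of this paper is to determine how accurately all distances among $n$ points can be learned from a random sample of noisy ones, when nothing is known about the points except a bound on their diameter. We find the best possible error up to an absolute constant, and we attain it by convex optimization over Euclidean Distance Matrices (EDMs). The first three subsections below describe the bound that we improve and the related results on embedding and on matrix completion. Our contributions and notation follow.

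\subsection{Sampled Distances and the Bound of Ding and Qi}

When a social network is to be drawn in a low-dimensional space, dissimilarities are available for only a few pairs of actors. Ding and Qi \cite{DQ} modelled this as follows. An unknown matrix $\oD$ contains the squared distances among $n$ points of $\Re^r$, and $\|\oD\|_\infty\le b$. One draws $m$ pairs independently and uniformly from $\Omega:=\{(i,j):1\le i<j\le n\}$, and observes their unsquared distances with additive noise of standard deviation $\eta$. The error of an estimate $D$ is
\[
\cR(D):=\frac1{|\Omega|}\sum_{(i,j)\in\Omega}(D_{ij}-\oD_{ij})^2 .
\]
Let $\omega\le\sqrt b$ be the largest true distance in the sample. The main theorem of \cite{DQ} assumes sub-Gaussian noise, $\eta<\omega$ and $m>Cn\log(2n)$. It states that a penalized least squares estimator $D^{\rm DQ}$ satisfies
\begin{equation}\label{eq:DQ}
\cR(D^{\rm DQ})\le C(\eta^2\omega^2+b^2)\,\frac{rn\log(2n)}{m}
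\end{equation}
with probability at least $1-2/n$. Under these assumptions $b^2$ is always the larger term. Hence \eqref{eq:DQ} promises no more for accurate measurements than for measurements whose errors are comparable to the diameter.

\subsection{Embedding Methods and Their Guarantees}

Later work obtained sharper conclusions in more restricted settings. When all squared distances are observed with noise of variance $\sigma^2$, Zhang, Wahba and Yuan \cite{ZWY} proved an error bound of order $\sigma^2r/n$ for a shrinkage estimator. Also for complete data, Vishwanath and Arias-Castro \cite{VA} proved minimax results for classical Multidimensional Scaling (cMDS).

For incomplete but exact data, Tasissa and Lai \cite{TL} proved exact recovery by nuclear norm minimization, and nonconvex methods are analyzed in \cite{GTK,SCT}. These results assume that the configuration is incoherent. A combinatorial line of work dispenses with incoherence but relies on exact distances; see Zakharov \cite{Zak} and the references there.

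\subsection{Error Bounds for General Low-Rank Matrices}\label{sec:general}

The form of \eqref{eq:DQ} comes from the completion of low-rank matrices with entries bounded by $b$. There the error has order $(\sigma^2+b^2)rn/m$ up to a logarithm \cite{KLT,NW}, and the logarithm can be removed \cite{KMO,Klopp}. The bounds of Chen and Li \cite{CL} for arbitrary positive semidefinite matrices also have order $b^2rn/m$ in the worst case. Errors proportional to the noise are known for incoherent, well-conditioned matrices \cite{CCFMY}, and the optimal sample size for exact completion of incoherent matrices has recently been determined \cite{Hariri,Yan}.

Without incoherence, low rank and bounded entries cannot give an error below $b^2n/m$. To see this, let $n\le m\le|\Omega|$ and consider the matrix $b(uv^T+vu^T)$. Here $u$ is the indicator vector of a fixed set $S$ of size $\lceil|\Omega|/m\rceil$, and $v$ is a uniformly random $0$--$1$ vector supported outside $S$. Each $j\notin S$ is joined to $S$ by no sampled pair with probability at least $e^{-4}$, and then the data say nothing about $v_j$. So every estimator has expected error at least $e^{-4}b^2n/(8m)$, even without noise. An improvement of the term $b^2$ in \eqref{eq:DQ} by a power of $m/n$ must therefore use more than the rank of $\oD$.

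\subsection{Main Contributions}

Throughout the paper we write
\begin{equation}\label{eq:tau}
\tau:=\eta\sqrt{\frac{bn}{m}}+\frac{bn}{m}.
\end{equation}

\begin{itemize}
\item[(i)] {\bf A convex model with a faster rate.} We give a convex model whose solution $D^*$ satisfies $\E\cR(D^*)\le C\min\{r\tau^2,b\tau,b^2\}$ for every configuration and every $m$ (Theorem \ref{thm:main}). In particular,
\[
\E\cR(D^*)\le C\Big(\eta^2b\,\frac{rn}{m}+b^2\,\frac{rn^2}{m^2}\Big).
\]
When $\eta^2\le bn/m$, this is smaller than \eqref{eq:DQ} by a factor of order $(m/n)\log n$. It is smaller than the logarithm-free bounds for general matrices by a factor of order $m/n$. The noise needs only a bounded variance. Theorem \ref{thm:hp} gives a high-probability bound under the noise assumption of \cite{DQ}.

\item[(ii)] {\bf A matching lower bound.} For Gaussian noise and $m\le|\Omega|$, no estimator improves on $\min\{r\tau^2,b\tau,b^2\}$ by more than an absolute constant (Theorem \ref{thm:lower}). To our knowledge, neither this minimax rate nor the upper bound $b^2rn^2/m^2$ for exact data was known.

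\item[(iii)] {\bf A sharper bound for the model of Ding and Qi.} We prove a restricted strong convexity inequality that is specific to EDMs. For their estimator, it replaces the term $b^2rn\log(2n)/m$ by $b^2rn^2\log^4(em/n)/m^2+b^2\log(n)/m$ (Proposition \ref{prop:rsc}).
\end{itemize}

These are worst-case results. They complement the exact recovery theorems for incoherent configurations and do not imply them.

Our proofs build on several earlier ideas. Christiano \cite{Chr} and Moridomi, Hatano and Takimoto \cite{MHT} used the strong concavity of the log-determinant with respect to single entries in online learning. Error bounds through stability follow Bousquet and Elisseeff \cite{BE}. Slawski, Li and Hein \cite{SLH} showed that a semidefinite constraint can replace a nuclear norm penalty. The averaging in Theorem \ref{thm:hp}, and its analysis by a forward and a reverse martingale, come from Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy \cite{ACSZ}. The dimension-free branch $b\tau$ is analogous to the max-norm bounds of Foygel and Srebro \cite{FS}. The main new point is that a penalty can have entrywise curvature and a gradient of bounded spectral norm at the same time, and that on the EDM cone these two properties square the usual noise-free rate.

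\subsection{Organization and Notation}

Section \ref{sec:background} collects background material, and Section \ref{sec:model} describes and interprets the model. The error bounds are stated in Section \ref{sec:bounds}. Section \ref{sec:further} treats optimality, the model of \cite{DQ} and computation. Section \ref{sec:conclusions} concludes. The proofs are in the appendices.

{\bf Notation.} We assume $n\ge3$, $m\ge1$, $r\ge1$, $b>0$ and $\eta\ge0$. The space $\mathcal S^n$ of symmetric matrices carries the trace inner product and the Frobenius norm $\|\cdot\|$. The spectral norm, the nuclear norm and the largest absolute entry are $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. A matrix is hollow if its diagonal is zero. We write $e_i$ for the coordinate vectors, $\one$ for the all-ones vector, and $J:=I-\one\one^T/n$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

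\section{Background}\label{sec:background}

We recall the facts about cMDS that we need, two earlier models, and the sampling rule.

\subsection{cMDS}

A matrix $D$ is an EDM if its entries are the squared distances among $n$ points of a Euclidean space. By Schoenberg's theorem \cite{Sch}, this holds exactly when $D\in\mathcal S^n$ is hollow and $G:=-JDJ\succeq0$. Then $G/2$ is the Gram matrix of the centered points, and its rank is the embedding dimension. cMDS in dimension $r$ returns points whose Gram matrix is a best rank-$r$ approximation of $G/2$. For $i\ne j$ we have
\begin{equation}\label{eq:aij}
D_{ij}=a_{ij}^TGa_{ij},\qquad\text{where } a_{ij}:=(e_i-e_j)/\sqrt2 .
\end{equation}

Let $\cE_b$ be the compact convex set of EDMs with $\|D\|_\infty\le b$. Let $\cE_b(r)$ be its subset of matrices with embedding dimension at most $r$. For the true matrix $\oD\in\cE_b$, write
\[
\oG:=-J\oD J=\sum_{k=1}^{n-1}\overline\lambda_kp_kp_k^T,\qquad \overline\lambda_1\ge\dots\ge\overline\lambda_{n-1}\ge0,
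\]
where $p_0:=\one/\sqrt n,\ p_1,\dots,p_{n-1}$ is an orthonormal basis. The variance left unexplained by $s$ dimensions is measured by
\[
\Lambda_s:=\frac1n\sum_{k>s}\overline\lambda_k,\qquad 0\le s\le n-1 .
\]
Note that $\Lambda_0=\one^T\oD\one/n^2\le b$.

\subsection{The MVU and EDME Models}

Maximum Variance Unfolding (MVU) \cite{WS} fits the observed distances while rewarding the total variance, which is proportional to $\Tr(G)$. The EDM Embedding (EDME) model of \cite{DQ} is
\begin{equation}\label{eq:edme}
\min_{D\in\cE_b}\ \frac1{2m}\|z-\cO(D)\|^2+\rho_1\ip{I-\rho_2\widetilde P_1\widetilde P_1^T}{-JDJ}.
\end{equation}
Here $\cO(D)$ lists the sampled entries of $D$, and $z$ lists the squares of the observed distances. The orthonormal columns of $\widetilde P_1$ come from an initial estimate. We have included the constraint $\|D\|_\infty\le b$ because the proof of \eqref{eq:DQ} uses an entrywise bound on the solution. Squaring the observations adds $\eta^2$ to their mean, so \eqref{eq:DQ} should be read with this bias subtracted or negligible. Our model will avoid squaring.

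\subsection{The Uniform Sampling Rule}

Each observation has the form
\[
y_l=\ip{X_l}{\oD}^{1/2}+\eta\xi_l,\qquad X_l=\tfrac12(e_ie_j^T+e_je_i^T),
\]
with $(i,j)$ uniform on $\Omega$. Thus $\cO(D)=(\ip{X_l}{D})_{l\le m}$. For a fixed EDM $D$,
\[
\E\ip{X_l}{D-\oD}^2=\cR(D)\qquad\text{and}\qquad\|D-\oD\|\le n\sqrt{\cR(D)} .
\]

\begin{assumption}\label{ass:var}
The pairs $(X_l,\xi_l)$ are i.i.d., $\E(\xi_l\mid X_l)=0$ and $\E(\xi_l^2\mid X_l)\le1$.
\end{assumption}

The law of the noise may therefore depend on the sampled pair.

\section{A Convex Model with a Concave Variance Reward}\label{sec:model}

\subsection{Model Description}

For $u\ge0$ define
\[
h(u):=8\big(\sqrt u-\log(1+\sqrt u)\big),\qquad\text{so that}\qquad h'(u)=\frac4{1+\sqrt u}.
\]
Scalar functions act on symmetric matrices through their eigenvalues. Our model is
\begin{equation}\label{eq:model}
\min_{D\in\cE_b}\ f_m(D):=\sum_{l=1}^m\Big(\frac23\ip{X_l}{D}^{3/2}-y_l\ip{X_l}{D}\Big)-b^{3/2}\Tr h(-JDJ/b).
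\end{equation}
Its only input besides the data is $b$. We write $D_t$ for the solution based on the first $t\ge0$ observations, and $D^*:=D_m$. Lemma \ref{lem:curv} below shows that the objective is strictly convex. Hence $D_t$ is unique and does not depend on the order of these $t$ observations.

The substitution $(D,y,\eta)\mapsto(D/b,\,y/\sqrt b,\,\eta/\sqrt b)$ reduces the model to the case $b=1$. It divides $\tau$ and $\Lambda_s$ by $b$, and $\cR$ by $b^2$. All proofs will therefore take $b=1$.

\subsection{Model Interpretation}

The derivative of the $l$-th loss term with respect to $\ip{X_l}{D}$ is $\ip{X_l}{D}^{1/2}-y_l$, the residual of the unsquared distance. As in quasi-likelihood estimation, it has mean zero at $\oD$. The loss is convex for every real $y_l$.

The last term rewards variance. It agrees with MVU on small eigenvalues, since $h(u)\sim4u$ as $u\to0$, and it grows like a square root on large ones. For $b=1$ denote this term by $\Phi(D):=-\Tr h(G)$, where $G=-JDJ$. It is continuously differentiable on $\cE_1$ (extend $h$ by $4u$ for $u<0$), and
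\begin{equation}\label{eq:grad}
\nabla\Phi(D)=Jh'(G)J,\qquad 0\preceq\nabla\Phi(D)\preceq4I .
\end{equation}
The curvature of one loss term is described by
\begin{equation}\label{eq:Q}
Q(u,v):=(\sqrt u-\sqrt v)(u-v)\ \ge\ \tfrac12(u-v)^2,\qquad u,v\in[0,1].
\end{equation}
We chose $h$ so that $\Phi$ has at least this much curvature at every pair, observed or not.

\begin{lemma}\label{lem:curv}
For all $D,D'\in\cE_1$ and $(i,j)\in\Omega$,
\[
\ip{\nabla\Phi(D)-\nabla\Phi(D')}{D-D'}\ge Q(D_{ij},D'_{ij}).
\]
\end{lemma}

Because of this curvature, one new observation can move a fitted distance at most halfway toward the observed value. The fit on sampled pairs then reflects the error on unsampled pairs. The bound \eqref{eq:grad} keeps the bias caused by $\Phi$ small.

\section{Error Bounds for Arbitrary Configurations}\label{sec:bounds}

For $b=1$, put
\[
\Delta_t:=D_t-\oD,\qquad Z_t:=\sum_{l=1}^t\xi_lX_l,\qquad B:=4I-\nabla\Phi(\oD).
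\]
The matrix $B$ is not random, and $0\preceq B\preceq4I$. Our first step is deterministic. It bounds the error on the sampled pairs, and it compares the error at a pair before and after that pair is observed.

\begin{proposition}\label{prop:stab}
Let $b=1$ and $t\ge1$. Then
\begin{equation}\label{eq:in}
\sum_{l=1}^tQ\big(\ip{X_l}{D_t},\ip{X_l}{\oD}\big)\le\ip{\eta Z_t+B}{\Delta_t}.
\end{equation}
Moreover, the numbers $u:=\ip{X_t}{D_t}$, $v:=\ip{X_t}{D_{t-1}}$ and $\ou:=\ip{X_t}{\oD}$ satisfy
\begin{equation}\label{eq:loo}
(v-\ou)^2\le8\eta\xi_t(u-v)+68\,Q(u,\ou),
\end{equation}
and
\begin{equation}\label{eq:sign}
|v-\ou|\le4|u-\ou|\qquad\text{whenever }\xi_t(v-\ou)\ge0 .
\end{equation}
\end{proposition}

The second step uses the EDM cone. A positive semidefinite matrix can correlate positively with $D-\oD$ through only a few directions.

\begin{lemma}\label{lem:cone}
For every $W\succeq0$, every EDM $D$ and every $0\le s\le n-1$,
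\[
\ip{W}{D-\oD}\le\Big(2\sum_{k=0}^s\|Wp_k\|^2\Big)^{1/2}\|D-\oD\|+\sum_{k>s}\overline\lambda_k\|Wp_k\| .
\]
If $\oD$ has embedding dimension at most $r$, then also $\|D-\oD\|_*\le2\sqrt{r+1}\,\|D-\oD\|$.
\end{lemma}

The noise matrix $Z_t$ is not positive semidefinite. However, $\Delta_t$ is hollow, so we may change the diagonal of $Z_t$ at will. The next result takes the place of a spectral norm bound.

\begin{proposition}\label{prop:noise}
Under Assumption \ref{ass:var}, for each $t\ge1$ there is a random matrix $W_t\succeq0$ such that $W_t-Z_t$ is diagonal and
\[
\E\|W_tp\|^2\le25\,t/n\qquad\text{for every fixed unit vector }p\in\Re^n .
\]
\end{proposition}

Together these three statements give our main result.

\begin{theorem}\label{thm:main}
Let $\oD\in\cE_b$, let Assumption \ref{ass:var} hold, and let $\tau$ be given by \eqref{eq:tau}. For every $m\ge1$, the solution of \eqref{eq:model} satisfies
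\begin{equation}\label{eq:oracle}
\E\cR(D^*)\le C\min_{0\le s\le n-1}\big\{(s+1)\tau^2+\tau\Lambda_s\big\}.
\end{equation}
In particular, if $\oD\in\cE_b(r)$, then
\begin{equation}\label{eq:rate}
\E\cR(D^*)\le C\min\{r\tau^2,\ b\tau,\ b^2\}.
\end{equation}
\end{theorem}

Thus a mean squared error of $\varepsilon^2b^2$ is reached with a sample size of order
\[
\frac{\eta^2}{b}\cdot\frac{rn}{\varepsilon^2}+\frac{\sqrt r\,n}{\varepsilon},
\]
whereas \eqref{eq:DQ} asks for order $rn\log(n)/\varepsilon^2$. The guarantee passes to the embedding. If $K$ is the Gram matrix returned by cMDS in dimension $r$ from $D^*$, then $\|K-\oG/2\|\le\|J(D^*-\oD)J\|\le\|D^*-\oD\|$, because $K$ is at least as close to $-JD^*J/2$ as $\oG/2$ is.

For a bound with high probability we use the noise condition of \cite{DQ}.

\begin{assumption}\label{ass:subg}
The $X_l$ are i.i.d. The $\xi_l$ are i.i.d.\ and independent of the $X_l$, with mean $0$ and variance $1$. There are $K_1,K_2>0$ with $\PP(|\xi_l|\ge u)\le K_1e^{-u^2/K_2}$ for all $u>0$.
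\end{assumption}

Let $T:=\{t\in\mathbb N:m/2<t\le m\}$ and $\widehat D:=|T|^{-1}\sum_{t\in T}D_t\in\cE_b$. By convexity of $\cR$, Theorem \ref{thm:main} also holds for $\widehat D$.

\begin{theorem}\label{thm:hp}
Let $\oD\in\cE_b$ and let Assumption \ref{ass:subg} hold. There is a constant $C'$, depending only on $K_1$ and $K_2$, such that for every $x\ge1$, with probability at least $1-6e^{-x}$,
\[
\cR(\widehat D)\le C'\Big(\min_{0\le s\le n-1}\big\{(s+1)\tau^2+\tau\Lambda_s\big\}+\big(b^2+\eta^2b\log(2m)\big)\frac xm\Big).
\]
\end{theorem}

To compare with \eqref{eq:DQ}, take $\oD\in\cE_b(r)$, $m\le|\Omega|$ and $x=\log(3n)$. Then $x\log(2m)\le Cn$. So, after enlarging $C'$, with probability at least $1-2/n$,
\[
\cR(\widehat D)\le C'\Big(\eta^2b\,\frac{rn}{m}+b^2\,\frac{rn^2}{m^2}+b^2\,\frac{\log n}{m}\Big).
\]

\section{Optimality, the EDME Model and Computation}\label{sec:further}

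\subsection{Optimality of the Rate}

\begin{theorem}\label{thm:lower}
Let $1\le m\le|\Omega|$, and let the $\xi_l$ be i.i.d.\ standard Gaussian variables independent of the $X_l$. Then every estimator $\widetilde D$, even one that knows $r$, $b$ and $\eta$, satisfies
\[
\sup_{\oD\in\cE_b(r)}\E\cR(\widetilde D)\ge c\min\{r\tau^2,\ b\tau,\ b^2\}.
\]
\end{theorem}

Theorems \ref{thm:main} and \ref{thm:lower} determine the minimax error up to an absolute constant. The configurations in the proof have coinciding points, but for $\eta>0$ this is inessential. Projecting $\widetilde D$ onto $\cE_b$ does not increase its error, and the expected error of a bounded estimator is continuous in $\oD$. So the lower bound also holds on every dense subset of $\cE_b(r)$.

\subsection{A Sharper Bound for the EDME Model}

The term $b^2rn\log(2n)/m$ in \eqref{eq:DQ} is the slack in a restricted strong convexity inequality for general matrices of approximately low rank. On the set of EDMs the slack is much smaller.

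\begin{proposition}\label{prop:rsc}
Let $\oD\in\cE_b(r)$, $m\ge n$ and $x\ge1$, and put $L:=\log(em/n)$. With probability at least $1-e^{-x}$ over the sampled pairs,
\begin{equation}\label{eq:rsc}
\cR(D)\le\frac Cm\|\cO(D-\oD)\|^2+Cb^2\Big(\frac{rn^2L^4}{m^2}+\frac xm\Big)\qquad\text{for all }D\in\cE_b .
\end{equation}
On this event, for any $z\in\Re^m$, any $0\le\rho_2\le2$ and any $\rho_1\ge\|m^{-1}\cO^*(z-\cO(\oD))\|_2$, every solution $D^{\rm DQ}$ of \eqref{eq:edme} satisfies
\begin{equation}\label{eq:edmebound}
\cR(D^{\rm DQ})\le C\Big(rn^2\rho_1^2+b^2\,\frac{rn^2L^4}{m^2}+b^2\,\frac xm\Big).
\end{equation}
\end{proposition}

Here $\cO^*$ is the adjoint of $\cO$. The condition on $\rho_1$ is the one used in \cite{DQ}, where $\rho_1$ is taken of order $\eta\omega\sqrt{\log(2n)/(mn)}$. With that value, the first term of \eqref{eq:edmebound} is the noise term of \eqref{eq:DQ}. The other two terms replace its dominant term.

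\subsection{Solving the Model}

Let $b=1$. Within the hollow matrices, $\cE_1$ contains the ball of radius $1/2$ about $(\one\one^T-I)/2$ and lies in the ball of radius $n$ about $0$. One eigenvalue decomposition and one pass through the data give a separating hyperplane for $\cE_1$, or the value and gradient of $f_m$. The ellipsoid method \cite{GLS} therefore finds $D\in\cE_1$ with $f_m(D)\le f_m(D^*)+\varepsilon$ in a number of such steps polynomial in $n$, $\log(m+\sum_l|y_l|)$ and $\log(1/\varepsilon)$.

Integrating Lemma \ref{lem:curv} along a segment and using \eqref{eq:Q} gives
\[
f_m(D)-f_m(D^*)\ge\tfrac14\|D-D^*\|_\infty^2 .
\]
Hence the accuracy $\varepsilon=(n/m)^2$ preserves the bounds of Theorems \ref{thm:main} and \ref{thm:hp}. We have not optimized the constants or tested the model numerically.

\section{Conclusions}\label{sec:conclusions}

We have determined the minimax error for learning a bounded EDM from uniformly sampled distances, at every noise level and in every embedding dimension. A single convex model attains it. For accurate measurements in fixed dimension, the error decays like $(n/m)^2$, which is impossible for general bounded low-rank matrices. We do not know whether the factor $L^4$ in \eqref{eq:edmebound} can be removed, or whether Theorem \ref{thm:hp} holds for $D^*$ without averaging.

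\appendix

\section{Proof of Lemma \ref{lem:curv}}

We first show that for positive definite $A,A'$ and vectors $a,a'$,
\begin{equation}\label{eq:resolvent}
\big(a^T(A-A')a'\big)^2\le(a^TAa)\,(a'^TA'a')\,\ip{A'^{-1}-A^{-1}}{A-A'} .
\end{equation}
Let $M:=A^{-1/2}(A-A')A'^{-1/2}$. Since $A'^{-1}-A^{-1}=A^{-1}(A-A')A'^{-1}$, the inner product in \eqref{eq:resolvent} equals $\|M\|^2$. Also $a^T(A-A')a'=(A^{1/2}a)^TM(A'^{1/2}a')$. So \eqref{eq:resolvent} follows from the Cauchy--Schwarz inequality.

Put $G=-JDJ$, $G'=-JD'J$, $u=D_{ij}$ and $v=D'_{ij}$. For $\theta>0$, apply \eqref{eq:resolvent} with $A=G+\theta^2I$, $A'=G'+\theta^2I$ and $a=a'=a_{ij}$. By \eqref{eq:aij},
\begin{equation}\label{eq:theta}
\ip{(G'+\theta^2I)^{-1}-(G+\theta^2I)^{-1}}{G-G'}\ge\Big(\frac1{v+\theta^2}-\frac1{u+\theta^2}\Big)(u-v).
\end{equation}
Partial fractions give, for all $\lambda\ge0$,
\[
h'(\lambda)=\frac4{1+\sqrt\lambda}=\int_0^\infty\frac1{\lambda+\theta^2}\cdot\frac{8\theta^2}{\pi(1+\theta^2)}\,d\theta .
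\]
Integrating \eqref{eq:theta} against the same positive weight yields
\[
\ip{h'(G')-h'(G)}{G-G'}\ge\big(h'(v)-h'(u)\big)(u-v)=\frac{4Q(u,v)}{(1+\sqrt u)(1+\sqrt v)}\ge Q(u,v).
\]
By \eqref{eq:grad}, the left side equals $\ip{\nabla\Phi(D)-\nabla\Phi(D')}{D-D'}$. \qed

\section{Proof of Proposition \ref{prop:stab}}

The optimality condition for $D_t$ is
\begin{equation}\label{eq:vi}
\ip{\nabla f_t(D_t)}{D_t-D}\le0\qquad\text{for all }D\in\cE_1,
\end{equation}
where $\nabla f_t(D)=\sum_{l\le t}(\ip{X_l}{D}^{1/2}-y_l)X_l+\nabla\Phi(D)$. Taking $D=\oD$ shows that the left side of \eqref{eq:in} is at most $\ip{\eta Z_t-\nabla\Phi(D_t)}{\Delta_t}$. By Lemma \ref{lem:curv} and $\Tr\Delta_t=0$,
\[
-\ip{\nabla\Phi(D_t)}{\Delta_t}\le-\ip{\nabla\Phi(\oD)}{\Delta_t}=\ip{B}{\Delta_t}.
\]
This proves \eqref{eq:in}.

Next add \eqref{eq:vi} for $D_t$, tested at $D_{t-1}$, to \eqref{eq:vi} for $D_{t-1}$, tested at $D_t$. This gives
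\[
\ip{\nabla f_{t-1}(D_t)-\nabla f_{t-1}(D_{t-1})}{D_t-D_{t-1}}\le(y_t-\sqrt u)(u-v).
\]
The loss terms are convex, so by Lemma \ref{lem:curv} the left side is at least $Q(u,v)$. Hence
\begin{equation}\label{eq:half}
Q(u,v)\le(y_t-\sqrt u)(u-v)=\eta\xi_t(u-v)+(\sqrt{\ou}-\sqrt u)(u-v).
\end{equation}

Let $\alpha:=|\sqrt u-\sqrt{\ou}|$ and $\beta:=|\sqrt u-\sqrt v|$. The last term of \eqref{eq:half} is at most $\alpha\beta(\sqrt u+\sqrt v)$. If $\alpha\le\beta/2$, this is at most $Q(u,v)/2$. Otherwise $\beta<2\alpha$ and $\sqrt u+\sqrt v\le2\sqrt u+2\alpha\le4(\sqrt u+\sqrt{\ou})$, so it is at most $8Q(u,\ou)$. In both cases
\[
Q(u,v)\le2\eta\xi_t(u-v)+16\,Q(u,\ou).
\]
By \eqref{eq:Q}, $(v-\ou)^2\le4Q(u,v)+4Q(u,\ou)$, and \eqref{eq:loo} follows.

Finally, \eqref{eq:half} can be written as $(y_t+\sqrt v-2\sqrt u)(u-v)\ge0$. So $\sqrt u$ lies between $\sqrt v$ and $(\sqrt v+y_t)/2$. With $\delta:=\sqrt v-\sqrt{\ou}$, the number $\sqrt u-\sqrt{\ou}$ lies between $\delta$ and $(\delta+\eta\xi_t)/2$. Suppose that $\delta\ne0$ and $\xi_t\delta\ge0$. Then $\sqrt u-\sqrt{\ou}$ has the sign of $\delta$ and absolute value at least $|\delta|/2$. Moreover, $(\sqrt v+\sqrt{\ou})/2$ is at most $\sqrt u$ if $\delta>0$, and at most $\sqrt{\ou}$ if $\delta<0$. Therefore
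\[
|u-\ou|=|\sqrt u-\sqrt{\ou}|\,(\sqrt u+\sqrt{\ou})\ge\tfrac14|\delta|\,(\sqrt v+\sqrt{\ou})=\tfrac14|v-\ou| .
\]
The case $\delta=0$ of \eqref{eq:sign} is trivial. \qed

\section{Proof of Lemma \ref{lem:cone}}

Let $\Delta:=D-\oD$, $G:=-JDJ$ and $\Pi:=\sum_{k>s}p_kp_k^T$. Since $\Pi J=\Pi$ and $G\succeq0$,
\begin{equation}\label{eq:compress}
\Pi\Delta\Pi=\Pi\oG\Pi-\Pi G\Pi\preceq\sum_{k>s}\overline\lambda_kp_kp_k^T .
\end{equation}
Write $\ip{W}{\Delta}=\ip{W-\Pi W\Pi}{\Delta}+\ip{W}{\Pi\Delta\Pi}$. Since $W\succeq0$, the second term is at most $\sum_{k>s}\overline\lambda_kp_k^TWp_k\le\sum_{k>s}\overline\lambda_k\|Wp_k\|$. In the basis $(p_k)$, the matrix $W-\Pi W\Pi$ retains only the rows and columns $0,\dots,s$ of $W$. So its squared norm is at most $2\sum_{k\le s}\|Wp_k\|^2$. This proves the first claim.

For the second, take $s$ to be the rank of $\oG$ in \eqref{eq:compress}. Then $\Delta$ is negative semidefinite on a subspace of codimension at most $r+1$, so it has at most $r+1$ positive eigenvalues. As $\Tr\Delta=0$, the norm $\|\Delta\|_*$ is twice their sum, which gives the claim. \qed

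\section{Proof of Proposition \ref{prop:noise}}

{\bf Construction.} Put $\rho:=\sqrt{t/n}$. For $z\in\Re^t$ let $Z(z):=\sum_lz_lX_l$. Let $\Gamma(z)$ maximize
\[
\rho\log\det\Gamma-\ip{Z(z)}{\Gamma}
\]
over positive definite matrices $\Gamma$ with unit diagonal. These matrices have entries in $[-1,1]$. The objective is strictly concave and tends to $-\infty$ as $\Gamma$ becomes singular, so the maximizer exists and is unique. The optimality condition says that $\rho\Gamma(z)^{-1}-Z(z)$ is diagonal. With $\xi=(\xi_1,\dots,\xi_t)$, define $W_t$ and $w\in\Re^n$ by
\[
W_t:=\rho\,\Gamma(\xi)^{-1}=Z_t+\Diag(w).
\]

{\bf Dependence on one coordinate.} Let $z$ and $z'$ differ only in coordinate $l$. The matrix $H:=\Gamma(z)-\Gamma(z')$ is hollow. By \eqref{eq:resolvent} applied to coordinate vectors,
\[
\rho\|H\|_\infty^2\le\rho\ip{\Gamma(z')^{-1}-\Gamma(z)^{-1}}{H}=\ip{Z(z')-Z(z)}{H}\le|z_l-z_l'|\,\|H\|_\infty .
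\]
Hence
\begin{equation}\label{eq:lip}
\|\Gamma(z)-\Gamma(z')\|_\infty\le\min\{2,\ |z_l-z'_l|/\rho\}.
\end{equation}

{\bf The diagonal.} Fix $i$. Let $\chi_l$ be the indicator that the $l$-th sampled pair contains $i$, so that $\E\chi_l\xi_l^2\le2/n$. Put $g_l:=\ip{X_l}{\Gamma(\xi)}$. The $(i,i)$ entry of the identity $W_t\Gamma(\xi)=\rho I$ reads
\[
w_i=\rho-\frac12\sum_l\chi_l\xi_lg_l .
\]
A superscript on $g_l$ will list the noise coordinates that are replaced by zero. Split the last sum as $S_1+S_2$, where
\[
S_1:=\sum_l\chi_l\xi_lg_l^{(l)},\qquad S_2:=\sum_l\chi_l\xi_l\big(g_l-g_l^{(l)}\big).
\]
By \eqref{eq:lip}, $|S_2|\le\sum_lU_l$ for the i.i.d.\ variables $U_l:=\chi_l\min\{2|\xi_l|,\xi_l^2/\rho\}$. Thus
\[
\E S_2^2\le t\,\E U_1^2+(t\,\E U_1)^2\le\frac{8t}{n}+\Big(\frac{2t}{n\rho}\Big)^2=12\rho^2 .
\]

The diagonal terms of $\E S_1^2$ sum to at most $2t/n=2\rho^2$. For $k\ne l$ we have
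\[
\E\big[\chi_k\chi_l\xi_k\xi_l\,g_k^{(k)}g_l^{(l)}\big]
=\E\big[\chi_k\chi_l\xi_k\xi_l\,\big(g_k^{(k)}-g_k^{(k,l)}\big)\big(g_l^{(l)}-g_l^{(k,l)}\big)\big].
\]
Indeed, given $X_1,\dots,X_t$, the noise variables are independent and centered. In each of the three additional terms on the right, the product of the two $g$'s is free of $\xi_k$ or free of $\xi_l$, so that term has mean zero. By \eqref{eq:lip}, the right side is at most $\rho^{-2}\E[\chi_k\xi_k^2\chi_l\xi_l^2]\le4/(n\rho)^2$. Summing over fewer than $t^2$ ordered pairs gives $\E S_1^2\le6\rho^2$. Therefore
\[
(\E w_i^2)^{1/2}\le\rho+\tfrac12(\sqrt6+\sqrt{12})\rho\le4\rho .
\]

{\bf Conclusion.} For a fixed unit vector $p$, the last bound gives $\E\|\Diag(w)p\|^2\le16\rho^2$. Also $\E Z_t^2\preceq t\,\E X_1^2=(\rho^2/2)I$, so $\E\|Z_tp\|^2\le\rho^2/2$. Hence $(\E\|W_tp\|^2)^{1/2}\le5\rho$. \qed

\section{Proof of Theorem \ref{thm:main}}

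Let $b=1$ and fix $s$. Extend the observations to an infinite i.i.d.\ sequence. Put $R_t:=\E\cR(D_t)\le1$ and $\tau_t:=\eta\sqrt{n/t}+n/t$.

We take expectations in \eqref{eq:loo}. The matrix $D_{t-1}$ is independent of $(X_t,\xi_t)$, so $\E(v-\ou)^2=R_{t-1}$ and $\E\xi_t(v-\ou)=0$. Since $D_t$ is symmetric in the first $t$ observations,
\[
\E\xi_t(u-v)=\E\xi_t(u-\ou)=\frac1t\E\ip{Z_t}{\Delta_t}.
\]
By the same symmetry and \eqref{eq:in}, $\E Q(u,\ou)\le t^{-1}\E\ip{\eta Z_t+B}{\Delta_t}$. As $\Delta_t$ is hollow, we may replace $Z_t$ by the matrix $W_t$ of Proposition \ref{prop:noise}. We obtain
\[
tR_{t-1}\le\E\ip{V}{\Delta_t},\qquad V:=76\,\eta W_t+68\,B\succeq0 .
\]
For each $k$,
\[
(\E\|Vp_k\|^2)^{1/2}\le380\,\eta\sqrt{t/n}+272\le380\,t\tau_t/n .
\]
Now apply Lemma \ref{lem:cone}, the Cauchy--Schwarz inequality and $\E\|\Delta_t\|^2\le n^2R_t$. This gives
\[
R_{t-1}\le380\,\tau_t\big(\sqrt{2(s+1)R_t}+\Lambda_s\big).
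\]

Let $R:=\sup_{t\ge m}R_t\le1$. Since $\tau_t\le\tau$ for $t>m$, taking the supremum over $t>m$ yields
\[
R\le380\,\tau\big(\sqrt{2(s+1)R}+\Lambda_s\big)\le\tfrac12R+380^2(s+1)\tau^2+380\,\tau\Lambda_s .
\]
As $R_m\le R$, this proves \eqref{eq:oracle}.

If $\oD\in\cE_1(r)$, the choice $s=\min\{r,n-1\}$ gives the bound $Cr\tau^2$. The choice $s=0$ gives $C(\tau^2+\tau)$, which is at most $2C\tau$ for $\tau\le1$. Together with $\cR(D^*)\le1$, these prove \eqref{eq:rate}. \qed

\section{Proof of Theorem \ref{thm:hp}}

We use two concentration tools. The first is Theorem 4 of Adamczak \cite{Adam}, with $\alpha=1$, in the following form. Let $\zeta_1,\dots,\zeta_m$ be independent, and let $\mathcal F$ be a countable class of functions with $\E f(\zeta_l)=0$ for all $f$ and $l$. Put
\[
S:=\sup_f\Big|\sum_lf(\zeta_l)\Big|,\qquad\sigma^2:=\sup_f\sum_l\E f(\zeta_l)^2,\qquad M:=\Big\|\max_l\sup_f|f(\zeta_l)|\Big\|_{\psi_1},
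\]
where $\|Y\|_{\psi_1}:=\inf\{a>0:\E e^{|Y|/a}\le2\}$. If $M<\infty$, then $S\le2\E S+C(\sigma\sqrt x+Mx)$ with probability at least $1-4e^{-x}$.

The second concerns a finite adapted sequence $Y_t\in[0,1]$, with conditional means $\mu_t$ given the preceding $\sigma$-field. By convexity, the conditional means of $e^{-Y_t}$ and $e^{Y_t}$ are at most $e^{-\mu_t/2}$ and $e^{2\mu_t}$. By Markov's inequality, each of
\begin{equation}\label{eq:mart}
\sum\mu_t\le2\sum Y_t+2x,\qquad\sum Y_t\le2\sum\mu_t+x
\end{equation}
holds with probability at least $1-e^{-x}$.

Let $b=1$, let $s$ attain the minimum in the theorem, and put
\[
\gamma^2:=(s+1)\tau^2+\tau\Lambda_s+(1+\eta^2\log(2m))\,x/m .
\]
Below, $C'$ depends only on $K_1,K_2$ and may change from line to line.

{\bf Step 1: the error on sampled pairs.} Let $\mathcal B:=\{D\in\cE_1:\cR(D)\le\gamma^2\}$ and $S_t:=\sup_{D\in\mathcal B}|\ip{\eta Z_t}{D-\oD}|$. Apply Proposition \ref{prop:noise} to both $\xi$ and $-\xi$, and then Lemma \ref{lem:cone}. Since $\eta\sqrt{mn}\le m\tau$,
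\[
(\E S_m^2)^{1/2}\le10\,\eta\sqrt{mn}\,\big(\sqrt{2(s+1)}\,\gamma+\Lambda_s\big)\le25\,m\gamma^2 .
\]
The sequence $S_t$ is a nonnegative submartingale. By Doob's inequality, $S:=\max_{t\le m}S_t$ satisfies $\E S\le50\,m\gamma^2$.

Apply Adamczak's inequality to $\zeta_l=(l,X_l,\xi_l)$ and the functions $1_{\{l\le t\}}\eta\xi_l\ip{X_l}{D-\oD}$. Here $t\le m$, and $D$ ranges over a countable dense subset of $\mathcal B$. We have $\sigma^2\le m\eta^2\gamma^2$, and the sub-Gaussian tail gives $M\le C'\eta\sqrt{\log(2m)}$. By the definition of $\gamma$, both $\sigma\sqrt x$ and $Mx$ are at most $C'm\gamma^2$. So $S\le C'm\gamma^2$ with probability at least $1-4e^{-x}$.

For $D\in\mathcal B$, Lemma \ref{lem:cone} and $n\le m\tau$ also give
\[
\ip{B}{D-\oD}\le4n\big(\sqrt{2(s+1)}\,\gamma+\Lambda_s\big)\le10\,m\gamma^2 .
\]
If $D\in\cE_1\setminus\mathcal B$, then $\oD+\gamma(D-\oD)/\sqrt{\cR(D)}\in\mathcal B$. Hence, on the above event,
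\[
\ip{\eta Z_t+B}{D-\oD}\le C'm\gamma\big(\gamma+\sqrt{\cR(D)}\big)\qquad\text{for all }t\le m,\ D\in\cE_1 .
\]
By \eqref{eq:in} and \eqref{eq:Q}, it follows that
\begin{equation}\label{eq:emp}
\frac1t\sum_{l\le t}\ip{X_l}{\Delta_t}^2\le C'\gamma\big(\gamma+\sqrt{\cR(D_t)}\big)\qquad\text{for all }t\in T .
\end{equation}

{\bf Step 2: the reverse martingale.} Let $\mathcal G_t$ be generated by the multiset of the first $t$ observations and by the observations $t+1,\dots,m$. These $\sigma$-fields increase as $t$ decreases. The variable $\ip{X_t}{\Delta_t}^2\in[0,1]$ is $\mathcal G_{t-1}$-measurable. By symmetry, its conditional mean given $\mathcal G_t$ is the left side of \eqref{eq:emp}. By the second inequality in \eqref{eq:mart}, outside a further event of probability at most $e^{-x}$,
\begin{equation}\label{eq:rev}
\sum_{t\in T}\ip{X_t}{\Delta_t}^2\le C'\gamma\sum_{t\in T}\big(\gamma+\sqrt{\cR(D_t)}\big)+x .
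\end{equation}

{\bf Step 3: the forward martingale.} Let $\pi_0:=\min\{\PP(\xi_1\ge0),\PP(\xi_1\le0)\}$. The positive and negative parts of $\xi_1$ both have mean $\E|\xi_1|/2$, so $\E|\xi_1|\le2\sqrt{\pi_0}$ by the Cauchy--Schwarz inequality. H\"older's inequality gives $1\le(\E|\xi_1|)^2\,\E\xi_1^4$. Thus $\pi_0\ge1/(4\E\xi_1^4)\ge1/C'$.

Define $Y_t:=\ip{X_t}{\Delta_{t-1}}^2$ if $\xi_t\ip{X_t}{\Delta_{t-1}}\ge0$, and $Y_t:=0$ otherwise. Given the first $t-1$ observations, $Y_t$ has mean at least $\pi_0\cR(D_{t-1})$. By \eqref{eq:sign}, $Y_t\le16\ip{X_t}{\Delta_t}^2$. By the first inequality in \eqref{eq:mart}, outside one more event of probability at most $e^{-x}$,
\begin{equation}\label{eq:fwd}
\pi_0\sum_{t\in T}\cR(D_{t-1})\le32\sum_{t\in T}\ip{X_t}{\Delta_t}^2+2x .
\end{equation}

Let $R:=|T|^{-1}\sum_{t\in T}\cR(D_t)$. We have $\sum_{t\in T}\cR(D_t)\le1+\sum_{t\in T}\cR(D_{t-1})$, $|T|\ge m/2$ and $1\le x\le m\gamma^2$. So \eqref{eq:rev} and \eqref{eq:fwd} give $R\le C'\gamma(\gamma+\sqrt R)$, and hence $R\le C'\gamma^2$. By convexity, $\cR(\widehat D)\le R$. \qed

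\section{Proof of Theorem \ref{thm:lower}}

Let $b=1$, $\tau':=\eta\sqrt{n/m}$, $\tau'':=n/m$ and $\varphi(u):=\min\{ru^2,u,1\}$. Then $\varphi(\tau)\le4\varphi(\max\{\tau',\tau''\})$. In each case below we bound the average error under a prior on $\cE_1(r)$. We use $n^2/3\le|\Omega|\le n^2/2$.

{\bf Case 1: $\tau'\le\tau''$.} Put
\[
q:=\min\{n,\ 1+\lceil|\Omega|/m\rceil\},\qquad s:=\min\{r,\lfloor n/q\rfloor\}.
\]
Then $1\le q-1\le2|\Omega|/m$ and $q/n\ge\frac13\min\{1,\tau''\}$. Choose $s$ disjoint blocks of $q$ indices. Place each point $i$ of block $k$ at $\theta_ie_k/2\in\Re^s$, with independent uniform signs $\theta_i$. Place all other points at the origin. Then $\oD\in\cE_1(r)$. Only the distances within blocks depend on the signs, and there $\oD_{ij}=1_{\{\theta_i\ne\theta_j\}}$.

Fix distinct $i,j$ in one block. Since $(q-1)/|\Omega|\le2/3$, the probability that no sampled pair joins $i$ to its own block is
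\[
\big(1-(q-1)/|\Omega|\big)^m\ge e^{-2m(q-1)/|\Omega|}\ge e^{-4}.
\]
On this event the data do not depend on $\theta_i$, so $\oD_{ij}$ is uniform on $\{0,1\}$ given the data. Thus $\E(\widetilde D_{ij}-\oD_{ij})^2\ge e^{-4}/4$. There are at least $sq^2/4$ such pairs, and $s\ge\frac12\min\{r,n/q\}$. Hence
\[
\E\cR(\widetilde D)\ge c\min\{r(q/n)^2,\ q/n\}\ge c\,\varphi(\tau'').
\]

{\bf Case 2: $\tau'>\tau''$.} We use Assouad's method. Here $\eta>0$ and $\tau'>n/|\Omega|>2/n$. Put
\[
\vartheta:=\min\{\tau',1\},\qquad s:=\min\{r,\lfloor1/\vartheta\rfloor\},\qquad q:=\lfloor n/(2s)\rfloor,\qquad\delta:=\vartheta\sqrt s/6 .
\]
Then $1\le s\le n/2$ and $n/4\le sq\le n/2$. For each $k\le s$, place $q$ points, called anchors, at $e_k/2\in\Re^s$. Call the remaining points free. Place each free point $i$ at $\delta\theta_i$, with independent uniform $\theta_i\in\{-1,1\}^s$. All points have norm at most $1/2$, so $\oD\in\cE_1(r)$.

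Flip one sign $\theta_{ik}$. The distances from $i$ to the $q$ anchors at $e_k/2$ change by at most $2\delta$, and its distances to the other anchors do not change. Its distance to another free point $j$ switches between $2\delta\sqrt H$ and $2\delta\sqrt{H+1}$, where $H$ counts the other coordinates in which $\theta_i$ and $\theta_j$ differ. The squared change is at most $4\delta^2/(H+1)$. Since $H$ is binomial with parameters $s-1$ and $1/2$, we have $\E(H+1)^{-1}\le2/s$.

The sum of the squared changes over all pairs therefore has prior mean at most $4\delta^2q+8\delta^2n/s\le10\delta^2n/s$. So the Kullback--Leibler divergence between the laws of the data before and after the flip has prior mean at most
\[
\frac{m}{2\eta^2|\Omega|}\cdot\frac{10\delta^2n}{s}\le\frac{15}{36}\Big(\frac{\vartheta}{\tau'}\Big)^2\le\frac12 .
\]
By the inequalities of Pinsker and Jensen, their total variation distance $\mathrm{TV}$ has prior mean at most $1/2$.

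If $j$ is an anchor at $e_k/2$, then $\oD_{ij}=\frac14+s\delta^2-\delta\theta_{ik}$, which changes by $2\delta$ under the flip. The squared errors of any number with respect to the two values add up to at least $2\delta^2$. Integrating against the minimum of the two laws and averaging over the prior gives
\[
\E(\widetilde D_{ij}-\oD_{ij})^2\ge\delta^2\,\E(1-\mathrm{TV})\ge\delta^2/2 .
\]
At least $n^2/8$ pairs consist of a free point and an anchor. Hence
\[
\E\cR(\widetilde D)\ge\delta^2/8\ge c\min\{r\vartheta^2,\vartheta\}=c\,\varphi(\tau').
\]
This completes the proof. \qed

\section{Proof of Proposition \ref{prop:rsc}}

We use a PAC-Bayesian change of measure, as in Catoni \cite{Cat}, with a Gaussian prior determined by $\oD$. Let $b=1$ and $\varepsilon:=n/m$. Let $k_0\le CL$ be the least positive integer with $2^{-k_0}\le\varepsilon$. For $1\le k\le k_0$ put $\gamma_k:=2^{-k}$ and $M_k:=\lceil1024L/\gamma_k^2\rceil$.

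{\bf One scale.} Fix $k$. For $D\in\cE_1$ and $G=-JDJ$, let $\nu_D$ be the law of a list $g=(g_1,\dots,g_{M_k})$ of independent $N(0,I+G)$ vectors. Define
\[
F_{ij}(g):=\frac1{M_k}\sum_{\alpha=1}^{M_k}(a_{ij}^Tg_\alpha)^2-1 .
\]
By \eqref{eq:aij}, under $\nu_D$ this has the law of $(1+D_{ij})\chi^2_{M_k}/M_k-1$. We use the standard bound $\PP(|\chi_M^2/M-1|\ge u)\le2e^{-Mu^2/8}$ for $0<u<1$. With $u=\gamma_k/8$ it gives
\begin{equation}\label{eq:chi}
\nu_D\big(|F_{ij}-D_{ij}|>\gamma_k/4\big)\le2e^{-2L}\le\varepsilon^2 .
\end{equation}

Let $\phi(g)$ be the fraction of pairs in $\Omega$ with $|F_{ij}(g)-\oD_{ij}|>3\gamma_k/4$. Let $\widehat\phi(g)$ be the same fraction among the $m$ sampled pairs. For fixed $g$, the variable $m\widehat\phi(g)$ is binomial, so $\E\exp\{m(\phi(g)/2-\widehat\phi(g))\}\le1$. By Markov's inequality, with probability at least $1-2^{-k}e^{-x}$,
\[
\log\int e^{m(\phi/2-\widehat\phi)}\,d\nu_{\oD}\le x+k .
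\]
On this event, the inequality $\int f\,d\nu\le\mathrm{KL}(\nu\|\nu')+\log\int e^f\,d\nu'$ gives, for all $D\in\cE_1$,
\begin{equation}\label{eq:pac}
\int\phi\,d\nu_D\le2\int\widehat\phi\,d\nu_D+\frac2m\big(\mathrm{KL}(\nu_D\|\nu_{\oD})+x+k\big).
\end{equation}
Write $\Delta:=D-\oD$. Bounding the divergence by its symmetrized version, we get
\[
\mathrm{KL}(\nu_D\|\nu_{\oD})\le\frac{M_k}2\ip{(I+\oG)^{-1}-(I+G)^{-1}}{G-\oG}\le\frac{M_k}2\|\Delta\|_* ,
\]
since both inverses lie between $0$ and $I$.

Let $\pi(\gamma)$ and $\widehat\pi(\gamma)$ be the fractions of all pairs and of sampled pairs with $|\Delta_{ij}|>\gamma$. By \eqref{eq:chi}, $\int\phi\,d\nu_D\ge\pi(\gamma_k)-\varepsilon^2$ and $\int\widehat\phi\,d\nu_D\le\widehat\pi(\gamma_k/2)+\varepsilon^2$. So \eqref{eq:pac} implies
\begin{equation}\label{eq:scale}
\pi(\gamma_k)\le2\widehat\pi(\gamma_k/2)+3\varepsilon^2+\frac{M_k\|\Delta\|_*+2x+2k}{m}.
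\end{equation}

{\bf All scales.} With probability at least $1-e^{-x}$, inequality \eqref{eq:scale} holds for all $k\le k_0$ and all $D\in\cE_1$. For $|u|\le1$,
\[
u^2\le\varepsilon^2+4\sum_{k\le k_0}\gamma_k^2\,1_{\{|u|>\gamma_k\}},\qquad\sum_{k\le k_0}\gamma_k^2\,1_{\{|u|>\gamma_k/2\}}\le\frac{16}3u^2 .
\]
Also $\sum_{k\le k_0}\gamma_k^2M_k\le CL^2$. Multiplying \eqref{eq:scale} by $\gamma_k^2$ and summing over $k$ therefore gives
\[
\cR(D)\le C\Big(\frac{\|\cO(\Delta)\|^2}m+\varepsilon^2+\frac{L^2\|\Delta\|_*}m+\frac xm\Big).
\]
By Lemma \ref{lem:cone}, $\|\Delta\|_*\le2n\sqrt{(r+1)\cR(D)}$. So the term containing $\|\Delta\|_*$ contributes at most $\cR(D)/2+Crn^2L^4/m^2$. This proves \eqref{eq:rsc}.

{\bf The EDME model.} Now let $\Delta:=D^{\rm DQ}-\oD$. Compare the objective of \eqref{eq:edme} at $D^{\rm DQ}$ and at $\oD$. Since $\|I-\rho_2\widetilde P_1\widetilde P_1^T\|_2\le1$,
\[
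\frac{\|\cO(\Delta)\|^2}{2m}\le\frac1m\ip{\cO^*(z-\cO(\oD))}{\Delta}+\rho_1\|\Delta\|_*\le2\rho_1\|\Delta\|_*\le4\rho_1n\sqrt{(r+1)\cR(D^{\rm DQ})}.
\]
Substituting this into \eqref{eq:rsc} and solving for $\cR(D^{\rm DQ})$ gives \eqref{eq:edmebound}. \qed

\end{document}
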